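# Conditions for the identifiability of independent gating in generalized Hodgkin-Huxley models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel made of independent gates carries a current of Hodgkin-Huxley (HH) form. Here we ask whether the converse holds. Suppose that a finite Markov model obeys detailed balance and exactly reproduces a generalized HH current, with distinct relaxation rates, for every step between the voltages of a given set. We prove that if the model has one open state and linearly independent equilibrium occupancy curves, then its states can be grouped to give exactly the scheme of independent gates. The number of states, their connections and the voltage dependence of the rates are otherwise arbitrary. The mean current then determines all single-channel statistics, up to the rescaling of gating variables described by Walch and Eisenberg. Independence is also forced in two cases where the number of open states is unrestricted. The first is a model with the fewest possible states, when the steady-state curves are smooth and their monomials are linearly independent. The second is a model with distinct fixed gating charges and one conductance level, when the steady-state curves are Boltzmann functions on an interval; here the scaling ambiguity disappears as well. Explicit examples show that independence can fail when detailed balance, or one of several other hypotheses, is removed.

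## 1. Introduction

For more than seventy years, the equations of Hodgkin and Huxley (HH) [1] have served both as a formula for ionic currents and as a picture of the channels that carry them. In the picture, a conductance proportional to $m^3h$ arises because four gates move independently and must all be open at once. The formula follows from the picture. The reverse inference is usually regarded as unsafe, since a macroscopic current is only a mean, and single-channel recordings have overturned HH interpretations of such currents [2].

Identifiability studies of the HH equations take the independence of the gates as given [3, 4]. Within that class, Walch and Eisenberg [4] showed that voltage clamp data determine the time constants, but determine each steady-state curve only up to a constant factor. This leaves open how much larger the ambiguity becomes when the competing model may be any Markov scheme. Given perfect data of exactly HH form, must the channel have independent gates?

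Here we show that under detailed balance the answer is yes for three broad classes of Markov models, provided that the relaxation rates of the current are distinct. The first class has one open state and linearly independent equilibrium occupancy curves (Theorem 3.3). The second has the fewest possible states, and requires smooth, nondegenerate steady-state curves (Theorem 3.4). The third has one conductance level and fixed, suitably distinct gating charges, and requires Boltzmann steady-state curves (Theorem 3.5). The first and third classes contain models with arbitrarily many states. We also construct models just outside these classes that carry exact HH currents without independent gates (Theorem 3.6).

## 2. Methods

### 2.1 Generalized Hodgkin-Huxley models and Markov models

As in [4], a generalized HH current has the form

$$I=g\,(V-E)\,m_1^{p_1}\cdots m_n^{p_n},\qquad \frac{dm_i}{dt}=\frac{\mu_i(V)-m_i}{\tau_i(V)}, \tag{1}$$

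where $\mu_i$ abbreviates the steady state $m_{i,\infty}$. The $p_i$ are positive integers, $g>0$, $\tau_i>0$ and $0<\mu_i<1$. The reversal potential $E$ is known, so we work with the conductance $I/(V-E)$.

We use multi-index notation, such as $\mu^k=\prod_i\mu_i^{k_i}$ and $\binom pk=\prod_i\binom{p_i}{k_i}$, and write $e_i$ for the $i$th unit vector. Let

$$K=\{k\in\mathbb Z^n:0\le k_i\le p_i\},\qquad N=|K|=\prod_i(p_i+1),$$

and let $\mathcal P$ be the space of polynomials in $x=(x_1,\dots,x_n)$ spanned by the $x^k$ with $k\in K$.

Fix a set $J$ of voltages. In a step experiment, the membrane is equilibrated at $U\in J$ and then clamped at $V\in J$. The conductance in (1) is then

$$g\prod_i\Big(\mu_i(V)+\big(\mu_i(U)-\mu_i(V)\big)e^{-t/\tau_i(V)}\Big)^{p_i}=\sum_{k\in K}c_k(V)\big(\mu(U)-\mu(V)\big)^k e^{-\lambda_k(V)t}, \tag{2}$$

where $c_k=g\binom pk\mu^{p-k}>0$ and $\lambda_k=\sum_i k_i/\tau_i$. Except in Theorem 3.6(e), we assume throughout:

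**(H)** No $\mu_i$ is constant on $J$, and for each $V\in J$ the $N$ rates $\lambda_k(V)$ are distinct.

Distinctness of the rates is also the condition behind the Vandermonde argument of [4]. It is automatic for $n=1$, and it holds for $m^3h$ whenever $\tau_m<\tau_h$.

A *Markov model* consists of a finite state set $S$, an irreducible rate matrix $Q(V)$ with zero row sums for each $V\in J$, and a voltage-independent conductance $\gamma:S\to[0,\infty)$. The *open states* form the set $O=\{\gamma>0\}$. The model has *one conductance level* if $\gamma=G\mathbf 1_O$ for a constant $G$. We write $\pi_V$ for the stationary distribution and put $\langle f\rangle_V=\sum_s\pi_V(s)f(s)$.

The model is *reversible* if it obeys detailed balance, $\pi_V(s)Q_{ss'}(V)=\pi_V(s')Q_{s's}(V)$, for each $V\in J$. Equivalently, $Q(V)$ is self-adjoint for the inner product $\langle f_1f_2\rangle_V$. This is the usual thermodynamic requirement for gating that is not driven by a source of energy.

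The passage from independent gates to a Markov model is classical [5]. Keener [6] showed that equations of HH type describe invariant manifolds of such models. In the inverse direction, Kienker [7] described Markov models with the same single-channel statistics through similarity transformations, and Bruno, Yang and Pearson [8] studied canonical forms for them. A recent account of the resulting ambiguity of mechanisms is given in [9]. Fink and Noble [10] studied parameter identifiability from macroscopic currents for prescribed schemes. Requadt and Li [11] infer cooperativity between channels from pooled stochastic records, within a specified class of chains. We know of no earlier result that deduces independent gates from mean currents when the scheme is unknown.

### 2.2 Identifiability and lumping

**Definition 2.1.** A Markov model *reproduces* the current (1) if $\langle e^{tQ(V)}\gamma\rangle_U$ equals (2) for all $U,V\in J$ and $t\ge0$.

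We first describe the models that reproduce (1) for the classical reason. Choose constants with $a_i<\mu_i(V)<b_i$ on $J$, and take $p_i$ independent gates of type $i$, with opening and closing rates

$$\alpha_i=\frac{\mu_i-a_i}{(b_i-a_i)\tau_i},\qquad \beta_i=\frac{b_i-\mu_i}{(b_i-a_i)\tau_i}.$$

The numbers of open gates form a reversible chain on $K$. Its rate matrix $R(V)$ sends $k$ to $k+e_i$ at rate $(p_i-k_i)\alpha_i$, and to $k-e_i$ at rate $k_i\beta_i$.

**Definition 2.2.** A Markov model *has independent gates with levels* $(a,b)$ if $S$ has a partition into nonempty sets $S_k$, $k\in K$, such that for all $k,l\in K$, $s\in S_k$ and $V\in J$,

$$\sum_{s'\in S_l}Q_{ss'}(V)=R_{kl}(V),\qquad \gamma(s)=g\,a^{p-k}b^k. \tag{3}$$

Here $0^0=1$. The first condition is strong lumpability [12]: from any initial state, the label $k$ is a Markov chain with rate matrix $R$. The conductance of a single channel therefore has the same law as it does for independent gates, under every piecewise constant voltage protocol with values in $J$.

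If there is one conductance level, comparing $k=p$ with $k=p-e_i$ in (3) gives $a=0$ and $O=S_p$. The gates then have steady states $\mu_i/b_i$, and $G=gb^p$. This is precisely the rescaling of [4].

To see that (3) implies (1), put $\xi_i=(x_i-a_i)/(b_i-a_i)$ and define

$$B_k(x)=\binom pk\prod_i\xi_i^{k_i}(1-\xi_i)^{p_i-k_i},\qquad L_V=\sum_i\frac{\mu_i(V)-x_i}{\tau_i(V)}\,\partial_i .$$

The $B_k$ form a basis of $\mathcal P$. The binomial theorem and direct differentiation give

$$\sum_kB_k=1,\qquad \sum_k a^{p-k}b^kB_k=x^p,\qquad L_VB_l=\sum_kB_kR_{kl}(V). \tag{4}$$

Hence, starting from equilibrium, $S_k$ has probability $B_k(m(t))$, and the mean conductance is $g\,m(t)^p$.

For the converse, we borrow a notion from statistics [13].

**Definition 2.3.** A Markov model is *complete* if its equilibrium occupancy curves $V\mapsto\pi_V(s)$, $s\in S$, are linearly independent on $J$. Equivalently, $\langle f\rangle_V=0$ for all $V\in J$ implies $f=0$.

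Completeness involves only the equilibrium behavior of the model. In the standard thermodynamic description of gating [14], the model has *fixed charges*:

$$\pi_V(s)=\frac{u_se^{q_sV}}{Z(V)},\qquad Z(V)=\sum_su_se^{q_sV}, \tag{5}$$

where $u_s>0$ and $q_s$ is the gating charge of $s$ in thermal units. A nontrivial real exponential sum with $M$ terms has at most $M-1$ real zeros. A model with distinct fixed charges is therefore complete as soon as $J$ contains $|S|$ voltages.

As a simple illustration, let $n=p_1=1$, and consider a complete model with one open state $o$ that reproduces (1). Write $f=\gamma/g=b\mathbf 1_{\{o\}}$. The value and slope of (2) at $t=0$ give

$$\langle Q(V)f\rangle_U=\frac{\mu(V)-\langle f\rangle_U}{\tau(V)}\qquad\text{for all }U\in J.$$

By completeness, $Qf=(\mu-f)/\tau$. So every closed state opens at the same rate $\mu/(b\tau)$, and the closed states together act as the closed position of one gate. With several gates this reasoning no longer suffices, and detailed balance is needed.

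## 3. Results and Discussion

### 3.1 Identifiability of independent gating

#### 3.1.1 Gating variables as functions of the state

We begin by expressing each monomial of the gating variables in $\mathcal P$ as the mean of a function on $S$. Detailed balance makes the different exponential components of the current orthogonal. This turns information about means into information about second moments.

**Lemma 3.1.** *Suppose that a reversible model reproduces (1). For each $F\in\mathcal P$ there is a function $\widehat F$ on $S$ with*

$$\langle\widehat F\rangle_U=F(\mu(U))\qquad\text{for all }U\in J. \tag{6}$$

*If the model is also complete, then $\widehat F$ is unique and linear in $F$, and the following hold for every $V\in J$.*

*(a) $\widehat 1=1$, $\ g\,\widehat{x^p}=\gamma$, and $Q(V)\widehat F=\widehat{L_VF}$.*

*(b) With $y=x-\mu(V)$, the functions $\widehat{y^k}$ are orthogonal with respect to $\pi_V$. Putting $w_k(V)=\langle(\widehat{y^k})^2\rangle_V/(k!)^2$, we have*

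$$\langle\widehat F\widehat H\rangle_V=\sum_{k\in K}w_k(V)\,\partial^kF(\mu(V))\,\partial^kH(\mu(V))\qquad(F,H\in\mathcal P). \tag{7}$$

*(c) The variance $v_i=w_{e_i}$ of $\widehat{x_i}$ is positive, and*

$$\langle\widehat{x_i}\widehat F\rangle_V=\mu_iF(\mu)+v_i\,\partial_iF(\mu). \tag{8}$$

*(d) If $F$ and $H$ have no variable in common, then $\widehat F\widehat H=\widehat{FH}$.*

*Proof.* Fix $V$. Since $Q(V)$ is self-adjoint, $\gamma$ is a sum of orthogonal components in its eigenspaces. Let $\gamma_k$ be the component with eigenvalue $-\lambda_k(V)$, or zero if there is none. By (H), we may compare the coefficients of $e^{-\lambda_kt}$ in Definition 2.1 to get

$$\langle\gamma_k\rangle_U=c_k(V)\big(\mu(U)-\mu(V)\big)^k .$$

Thus $\gamma_k/c_k$ satisfies (6) for $F=y^k$. The $y^k$ form a basis of $\mathcal P$, so $\widehat F$ exists for every $F$.

Completeness gives uniqueness, and hence linearity. In particular, $\widehat F$ does not depend on the voltage used to construct it, and $\widehat{y^k}=\gamma_k/c_k$ for every $V$.

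The first two statements of (a) follow from uniqueness and from (2) at $t=0$. The third holds for $F=y^k$, since $L_Vy^k=-\lambda_ky^k$, and extends by linearity.

The $\widehat{y^k}$ are orthogonal because the $\gamma_k$ are. Inserting the Taylor expansion $F=\sum_k\partial^kF(\mu)\,y^k/k!$ and the same expansion of $H$ gives (7).

Equation (8) is the case $H=x_i$ of (7), since $w_0=1$. If $v_i(V)=0$, then $\widehat{x_i}$ is constant on $S$. By (6), $\mu_i$ is then constant on $J$, contrary to (H).

Finally, in (d) only the term $k=0$ of (7) survives. Hence $\langle\widehat F\widehat H\rangle_V=(FH)(\mu(V))$ for every $V$. Since $FH\in\mathcal P$, uniqueness applies. ∎

The next lemma reduces independence to a formula for the variances $v_i$. It is related to Shanbhag's characterization of classical distributions by a diagonal Bhattacharyya matrix [15], and to the quadratic variance functions of Morris [16]. Those results start from an exponential family, whereas no such form is assumed here for $\pi_V$.

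**Lemma 3.2.** *Suppose that a complete reversible model reproduces (1), and that there are constants $a_i<b_i$ with*

$$v_i(V)=\frac{(\mu_i(V)-a_i)(b_i-\mu_i(V))}{p_i}\qquad\text{for all }i\text{ and all }V\in J. \tag{9}$$

*Then the model has independent gates with levels $(a,b)$.*

*Proof.* Since $v_i>0$, we have $a_i<\mu_i<b_i$ on $J$. Define

$$X_iF=x_iF+\frac{(x_i-a_i)(b_i-x_i)}{p_i}\,\partial_iF .$$

The terms of degree $p_i+1$ in $x_i$ cancel, so $X_i$ maps $\mathcal P$ into itself. By (8) and (9), the functions $\widehat{x_i}\widehat F$ and $\widehat{X_iF}$ have the same mean at every voltage. By completeness, they are equal.

Differentiation gives

$$X_iB_k=\theta_i(k)B_k,\qquad \theta_i(k)=a_i+(b_i-a_i)k_i/p_i .$$

Therefore $(\widehat{x_i}-\theta_i(k))\widehat{B_k}=0$ for every $i$. So $\widehat{B_k}$ vanishes outside

$$S_k=\{s\in S:\widehat{x_i}(s)=\theta_i(k)\text{ for all }i\}.$$

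These sets are disjoint, and $\sum_k\widehat{B_k}=1$. It follows that they cover $S$ and that $\widehat{B_k}=\mathbf 1_{S_k}$. Each is nonempty, because $\pi_V(S_k)=B_k(\mu(V))>0$.

Applying Lemma 3.1(a) to (4) now gives

$$Q(V)\mathbf 1_{S_l}=\sum_kR_{kl}(V)\mathbf 1_{S_k},\qquad \gamma=g\sum_ka^{p-k}b^k\mathbf 1_{S_k},$$

which is (3). ∎

#### 3.1.2 Models with one open state

**Theorem 3.3.** *Assume (H). A complete reversible Markov model with one open state reproduces (1) if and only if it has independent gates with levels $(0,b)$ for some $b$.*

*Proof.* Sufficiency was shown in Section 2.2. For necessity, let $b_i$ be the value of $\widehat{x_i}$ at the open state. Since $\widehat{x^p}=\gamma/g$ vanishes at all other states, $\widehat{x_i}\widehat{x^p}=b_i\widehat{x^p}$. Taking means and using (8) with $F=x^p$, we obtain

$$b_i\mu^p=\mu_i\mu^p+v_i\,\frac{p_i\mu^p}{\mu_i}.$$

Thus $v_i=\mu_i(b_i-\mu_i)/p_i$, and $b_i>0$ because $v_i>0$. Lemma 3.2 applies with $a=0$. ∎

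The proof uses the single open state only to ensure that each $\widehat{x_i}$ is constant on $O$. It needs no regularity in $V$, and $J$ may be finite. For a model with distinct fixed charges, the steps between any $|S|$ voltages satisfying (H) are enough.

The partition in the conclusion cannot be avoided. Any state may be *split* into substates that have the old exit rates and are entered in prescribed voltage-dependent proportions. This preserves both the current and detailed balance.

#### 3.1.3 Models with the fewest states

For models of minimal size, completeness can be deduced from the data. Any number of open states and conductance levels is allowed.

**Theorem 3.4.** *Assume (H). Let $J$ be an open interval on which the $\mu_i$ are continuously differentiable and the $N$ functions $\mu^k$, $k\in K$, are linearly independent. Then a reversible model that reproduces (1) has at least $N$ states. If it has exactly $N$, its states can be labeled by $K$ so that $Q(V)=R(V)$ and $\gamma(k)=g\,a^{p-k}b^k$ for some levels $(a,b)$.*

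*Proof.* By (6), the span of the occupancy curves contains the $N$ independent functions $\mu^k$. So $|S|\ge N$.

Suppose that $|S|=N$. The model is then complete, and $F\mapsto\widehat F$ is a bijection from $\mathcal P$ to $\mathbb R^S$. Each $\pi_V(s)$ is a polynomial in $\mu(V)$, and so is continuously differentiable. By Lemma 3.2 and symmetry, it suffices to prove (9) for $i=1$.

*Step 1: differentiating in the voltage.* Fix $V_0\in J$, put $y=x-\mu(V_0)$, and let $\rho(s)$ be the derivative of $\log\pi_V(s)$ at $V_0$. Differentiating (6) gives

$$\langle\rho\widehat F\rangle_{V_0}=\sum_i\mu_i'\,\partial_iF(\mu).$$

By (8), $\langle\widehat{y_i}\widehat F\rangle_{V_0}=v_i\,\partial_iF(\mu)$. Every function on $S$ is of the form $\widehat F$, so

$$\rho=\sum_i\frac{\mu_i'(V_0)}{v_i(V_0)}\,\widehat{y_i}. \tag{10}$$

Next take $F=y^k$ and $H=y^l$ in (7), keeping $y$ fixed while $V$ varies. The term with index $j$ vanishes unless $j\le k$ and $j\le l$. In that case it is a locally bounded multiple of $(\mu(V)-\mu(V_0))^{k+l-2j}$, whose total degree is at least $\|k-l\|_1$.

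If $\|k-l\|_1\ge2$, the whole sum is therefore $O((V-V_0)^2)$. Its derivative at $V_0$, which equals $\langle\rho\,\widehat{y^k}\widehat{y^l}\rangle_{V_0}$, is then zero. The $\widehat{y^l}$ form an orthogonal basis, so

$$\rho\,\widehat{y^k}\in\operatorname{span}\{\widehat{y^l}:l\in K,\ \|k-l\|_1\le1\}. \tag{11}$$

*Step 2: separating the gate types.* Define $X:\mathcal P\to\mathcal P$ by $\widehat{XF}=\widehat{x_1}\widehat F$. This map does not depend on the voltage. Let $\mathcal P_1\subset\mathcal P$ consist of the polynomials in $x_1$ alone. We claim that $X\mathcal P_1\subset\mathcal P_1$.

Take $V_0$ in a subinterval on which $\mu_1'\ne0$. For $i\ne1$, Lemma 3.1(d) gives $\widehat{y_i}\widehat{y_1^j}=\widehat{y_iy_1^j}$. Substituting (10) into (11) with $k=je_1$, we conclude that

$$Xy_1^j\in\operatorname{span}\{y_1^{j-1},\,y_1^j,\,y_1^{j+1},\,y_2y_1^j,\dots,y_ny_1^j\}\qquad(0\le j\le p_1), \tag{12}$$

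where terms outside $\mathcal P$ are omitted.

Fix $i\ne1$. By (12), the operator $\partial_iX$ maps $\mathcal P_1$ into itself and has $(x_1-\mu_1(V_0))^{p_1}$ as an eigenvector. As $V_0$ varies, we obtain infinitely many such eigenvectors, so $p_1+1$ of them share an eigenvalue. Any $p_1+1$ of them span $\mathcal P_1$, by the Vandermonde determinant. Thus $\partial_iX$ is a scalar on $\mathcal P_1$. The scalar is zero, because $\partial_iX1=\partial_ix_1=0$. This proves the claim.

*Step 3: finding the variance.* By the claim and (12), $v=Xx_1-x_1^2$ is a polynomial in $x_1$ of degree at most two. Equation (8) with $F=x_1$ gives $v_1(V)=v(\mu_1(V))$ on $J$. Since $\mu_1$ takes infinitely many values, (8) also gives the polynomial identity

$$XF=x_1F+vF'\qquad(F\in\mathcal P_1).$$

For $F=x_1^{p_1}$, the left side has degree at most $p_1$. So the coefficient of $x_1^2$ in $v$ is $-1/p_1$. As $v$ takes positive values, it has two real roots $a_1<b_1$, and (9) follows. ∎

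### 3.2 Consideration of gating charge

Steady-state curves are most often fitted by Boltzmann functions,

$$\mu_i(V)=\frac1{1+r_ie^{-z_iV}},\qquad r_i>0,\quad z_i\ne0. \tag{13}$$

For these curves, fixed charges allow us to treat arbitrarily many open and closed states at once. They also determine the scale factors $b_i$.

**Theorem 3.5.** *Assume (H) and (13), with $J$ infinite. Suppose that a reversible model with fixed charges and one conductance level reproduces (1). Suppose also that either*

*(i) the charges $q_s$ are distinct; or*

*(ii) the open states have a common charge that no closed state has, and the numbers $k\cdot z$, $k\in K$, are distinct.*

*Then the model has independent gates with $a_i=0$ and $b_i=1$ for all $i$. In particular, $G=g$, and the open probability is exactly $m_1^{p_1}\cdots m_n^{p_n}$.*

*Proof.* We use $B_k$ and $R$ with $a_i=0$ and $b_i=1$, and put $\eta=G/g$. By (13),

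$$B_{p-j}(\mu(V))=\binom pj r^je^{-(j\cdot z)V}\mu(V)^p\qquad(j\in K). \tag{14}$$

Since $J$ is infinite, exponential sums that agree on $J$ have the same coefficients.

*Case (i).* The model is complete. Let $\Lambda_j=\widehat{B_{p-j}}$, so that $\sum_j\Lambda_j=1$ and $\Lambda_0=\eta\mathbf 1_O$. Multiplying (14) by $Z(V)$ and using (6) on both sides gives

$$\sum_{s\in S}u_s\Lambda_j(s)e^{q_sV}=\eta\binom pjr^j\sum_{s\in O}u_se^{(q_s-j\cdot z)V}.$$

Let $\Sigma$ be the set of charges of open states. Comparing coefficients shows that $\Lambda_j(s)\ge0$, with strict inequality exactly when $q_s+j\cdot z\in\Sigma$.

For $\theta=q_s\in\Sigma$, consider the set

$$D(\theta)=\{j\in K:\theta+j\cdot z\in\Sigma\}=\{j\in K:\Lambda_j(s)\ne0\}.$$

By Lemma 3.1(d), $\Lambda_j(s)$ is a product of $n$ factors, the $i$th depending only on $j_i$ and $s$. Hence $D(\theta)$ is a Cartesian product $D_1(\theta)\times\dots\times D_n(\theta)$. It contains $0$.

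We next find $\theta\in\Sigma$ with $D(\theta)=\{0\}$. If $d\in D_l(\theta)$ is nonzero, we may move from $\theta$ to $\theta'=\theta+dz_l\in\Sigma$. For $i\ne l$, this move preserves the property $D_i=\{0\}$. Indeed, if $d'\in D_i(\theta')$, then $de_l+d'e_i\in D(\theta)$, so $d'\in D_i(\theta)$.

Moves with a fixed $l$ change $\theta$ strictly monotonically within the finite set $\Sigma$, so they end at a point with $D_l=\{0\}$. Carrying this out for $l=1,\dots,n$ in turn gives the required $\theta$.

At the open state with this charge, $\Lambda_j=0$ for all $j\ne0$. So $\Lambda_0=1$ there, and $\eta=1$. It follows that $\Lambda_0=1$ at every open state. The other $\Lambda_j$ are nonnegative and have sum zero on $O$, so they vanish on $O$.

Since $x_i=\sum_k(k_i/p_i)B_k$, we obtain $\widehat{x_i}=1$ on $O$. The proof of Theorem 3.3 now applies with $b_i=1$.

*Case (ii).* Here the model need not be complete. Shift the charges so that the open states have charge zero, and scale the weights so that $\sum_{s\in O}u_s=1$. The equilibrium conductance is $G/Z=g\mu^p$, so

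$$Z(V)=\eta\sum_{j\in K}\binom pjr^je^{-(j\cdot z)V}.$$

The constant terms give $\eta=1$. Comparing the other terms shows that the sets $S_k=\{s:q_s=-(p-k)\cdot z\}$ are nonempty and partition $S$, with $S_p=O$ and $\pi_V(S_k)=B_k(\mu(V))$.

For a function $f$ on $S$, let $\bar f(k)$ be its average over $S_k$ with weights $u_s$. Then

$$\langle f\rangle_U=\sum_kB_k(\mu(U))\,\bar f(k).$$

Fix $V$, and put $f_t=e^{tQ(V)}\mathbf 1_O$ and $\phi_t=e^{tR(V)}\mathbf 1_{\{p\}}$. Both chains reproduce (1), and the functions $B_k(\mu(U))$ are linearly independent by (14). Hence $\bar f_t=\phi_t$.

Both chains are also reversible, so

$$\langle f_t^2\rangle_V=\langle\mathbf 1_Of_{2t}\rangle_V=B_p(\mu)\,\phi_{2t}(p)=\sum_kB_k(\mu)\,\phi_t(k)^2=\sum_kB_k(\mu)\,\bar f_t(k)^2 .$$

The difference between the two ends is the mean variance of $f_t$ within the sets $S_k$. It is zero, so $f_t=\phi_t\circ\kappa$, where $\kappa(s)=k$ on $S_k$.

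By (4), we have $\sum_k\phi_t(k)B_k=g^{-1}\sum_kc_k(x-\mu(V))^ke^{-\lambda_kt}$. By (H), these polynomials span $\mathcal P$ as $t$ varies, so the $\phi_t$ span $\mathbb R^K$. Differentiating $f_t=\phi_t\circ\kappa$ in $t$ therefore gives $Q(V)(\phi\circ\kappa)=(R(V)\phi)\circ\kappa$ for every $\phi\in\mathbb R^K$. Together with $\gamma=g\mathbf 1_{S_p}$, this is (3). ∎

### 3.3 Non-identifiability

The following models show the role of the main hypotheses.

**Theorem 3.6.** *Let $J$ be an interval on which the steady-state curves are continuous and nonconstant. In each case below, there is a model of the stated kind that reproduces the given conductance but does not have independent gates.*

*(a) For any $gm^p$ with $p\ge2$: a complete, irreversible model with $p+1$ states, one of them open.*

*(b) For any $gm^2$: a reversible model with four states, one of them open.*

*(c) For any $gm^2$: a complete reversible model with one conductance level and five states, two of them open.*

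*(d) For any $gm^2$ satisfying (13): a reversible model with fixed charges and one open state, whose charge is shared by closed states.*

*(e) For any $gm_1m_2$ with $\tau_1=\tau_2$ and with $1,\mu_1,\mu_2,\mu_1\mu_2$ linearly independent: a complete reversible model with four states, one of them open.*

*Proof.* For (a)–(c), let $\nu=\varepsilon\mu(V)$ with a constant $\varepsilon>0$. It is enough to find fixed functions $f_0=1,f_1,\dots,f_p=\mathbf 1_O$ with

$$\tau Qf_k=k(\nu f_{k-1}-f_k)\qquad(1\le k\le p). \tag{15}$$

Indeed, (15) gives $\langle f_k\rangle_V=\nu^k$. After a step, the means of the $f_k$ and the functions $(\varepsilon m(t))^k$ then solve the same linear system with the same initial values. So $\gamma=g\varepsilon^{-p}\mathbf 1_O$ reproduces the current.

(a) Take $\varepsilon=1$, $S=\{0,\dots,p\}$ and $O=\{p\}$. Let $k-1$ jump to $k$ at rate $k\mu/\tau$. Let every state jump to each lower state at rate $(1-\mu)/\tau$. Then $f_k=\mathbf 1_{\{k,\dots,p\}}$ satisfies (15). The model is complete, since the means $\mu^k$ are linearly independent. It allows $p\to0$ but not $0\to p$, so it is irreversible and cannot be a relabeling of $R$.

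(b) and (c) Take $\varepsilon=1/12$. Use closed states $s_0,s_1,s_3$ and open states $o_3,o_4$, and let $f_1$ equal the subscript. Give the open states occupancies $\omega_3$ and $\omega_4$ with $\omega_3+\omega_4=\nu^2$. Define symmetric fluxes by

$$\begin{aligned}C(s_1,o_3)&=\tfrac12\omega_3(3-\nu),&\quad C(s_3,o_3)&=\tfrac12\omega_3(1-11\nu),\\ C(s_1,o_4)&=\tfrac12\omega_4(2+7\nu),&\quad C(s_3,o_4)&=\tfrac12\omega_4(2-23\nu).\end{aligned}$$

For $j=1,3$, put

$$\pi(s_j)=\frac1{2j\nu}\sum_lC(s_j,o_l),\qquad C(s_0,s_j)=\frac1j\Big[(j-\nu)\pi(s_j)+\sum_l(l-j)C(s_j,o_l)\Big].$$

These quantities are positive because $\nu<1/12$. All other fluxes are zero.

Since $\sum_jC(s_j,o_l)=2\omega_l(1-l\nu)$, we have $\sum_{s\ne s_0}\pi(s)f_1(s)=\nu$. As $f_1\ge1$ away from $s_0$, the remaining probability $\pi(s_0)$ is at least $1-\nu$. The rates $Q_{ss'}=C(s,s')/(\tau\pi(s))$ therefore define a reversible model.

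Substitution verifies (15) for $k=2$ at every state, and for $k=1$ at every state except $s_0$. The equation at $s_0$ follows because $\tau Qf_1-\nu+f_1$ has mean zero.

The open probability is $\nu^2$. If the model had independent gates, every open state would therefore close at rate $2(1-\nu)/\tau$. But $o_3$ closes at rate $2(1-3\nu)/\tau$.

For (b), take $\omega_3=\nu^2$ and delete $o_4$. For (c), take $\omega_3=\nu^2-\nu^4$ and $\omega_4=\nu^4$. Then $\pi(s_1)=(3\nu-\nu^2-\nu^3+8\nu^4)/4$. The span of the five occupancy curves thus contains $1,\nu,\nu^2,\nu^4$ and $\nu^3$, so the model is complete.

(d) In (b), write $\sigma=1/\nu=12(1+re^{-zV})$. The occupancies of $s_0,s_1,s_3,o_3$ are proportional to

$$\big(\sigma-\tfrac12\big)\big(\sigma-\tfrac13\big),\qquad \tfrac14(3\sigma-1),\qquad \tfrac1{12}(\sigma-11),\qquad 1 .$$

Each is a polynomial in $e^{-zV}$ with positive coefficients. Split each state, as in Section 3.1.2, into one substate for each term, in proportion to these terms. The resulting model has fixed charges, and its open probability and closing rate are those of (b).

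(e) Begin with $R$ on $\{0,1\}^2$, with $a_i=0$ and $b_i=1$. The function

$$\psi(k)=(1-\mu_2)(k_1-\mu_1)-(1-\mu_1)(k_2-\mu_2)$$

has mean zero, and it is an eigenfunction of $R$ because $\tau_1=\tau_2$. It vanishes at the open state $(1,1)$, and $\psi(1,0)\psi(0,1)<0$. For small $\delta(V)>0$, the matrix

$$Q_{kl}=R_{kl}-\delta\,\psi(k)\psi(l)\,\pi_V(l)$$

is therefore a reversible rate matrix with the same equilibrium, and the model is complete.

Since $\psi$ is orthogonal to $e^{tR}\gamma$ for all $t$, we have $e^{tQ}\gamma=e^{tR}\gamma$. The new model joins $(1,0)$ directly to $(0,1)$. It has five edges, so it is not a relabeling of a scheme with two independent gates. ∎

Thus Theorem 3.3 fails without reversibility, without completeness, without the restriction to one open state, or without distinct rates. Part (b) also shows that one additional state is enough to defeat Theorem 3.4. Part (d) shows that Theorem 3.5 needs some condition on the charges.

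### 3.4 Applications

#### 3.4.1 The squid axon sodium current

With $V$ denoting depolarization from rest in mV, the rates for the $m^3h$ current of [1] are

$$\alpha_m=\frac{0.1(25-V)}{e^{(25-V)/10}-1},\quad \beta_m=4e^{-V/18},\quad \alpha_h=0.07e^{-V/20},\quad \beta_h=\frac1{e^{(30-V)/10}+1}.$$

As $V\to\infty$, we have $1-m_\infty\sim40e^{-V/18}/V$ and $h_\infty\sim0.07e^{-V/20}$. The eight functions $(1-m_\infty)^jh_\infty^l$, with $0\le j\le3$ and $0\le l\le1$, have distinct exponential decay rates. Being analytic, they are linearly independent on every interval.

The ratio $\tau_m/\tau_h$ is analytic and tends to zero, so it equals $1$, $2$ or $3$ at most at isolated voltages. Theorem 3.4 applies on any open interval that avoids these.

A general eight-state model has 28 possible connections and 56 rate functions. Detailed balance and the step currents force exactly the ten connections of the $m^3h$ scheme. If there is one conductance level, they determine all the rates on the interval up to the two constants $b_m$ and $b_h$.

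#### 3.4.2 The scale of the Sim-Forger model

In [4], unidentifiability is illustrated with the $m^3h$ sodium current of the Sim-Forger model [17]. Multiplying $m$ by a constant and dividing $h$ by its cube leaves the current unchanged.

The steady states of this model are Boltzmann functions with $z_m=1/7.9$ and $z_h=-1/5.5$, so the eight numbers $k\cdot z$ are distinct. Theorem 3.5 applies on any interval where $\tau_m<\tau_h$. Every Markov model covered by that theorem has the gates of the original, unscaled parameter set. In such a model, $g_{Na}$ is the number of channels times the conductance of one open channel.

#### 3.4.3 Recovering the scale factors from open times

In the setting of Theorem 3.3, the mean open time $T(V)$ satisfies

$$\frac1{T(V)}=\sum_i\frac{p_i}{\tau_i(V)}-\sum_i\frac{p_i\mu_i(V)}{\tau_i(V)}\cdot\frac1{b_i}.$$

This is linear in the unknowns $1/b_i$. Mean open times at voltages $V_1,\dots,V_n$ therefore determine all the scale factors, provided that the matrix with entries $\mu_i(V_j)/\tau_i(V_j)$ is invertible. The entire law of the single-channel record is then fixed. Any further disagreement with that law rules out all complete reversible models with one open state at once.

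## 4. Conclusions

We have shown that independent gating can be structurally identifiable from macroscopic voltage clamp data. For an HH current with distinct relaxation rates, every complete reversible model with one open state that reproduces the current lumps onto independent gates. The rescaling found in [4] is then the only freedom left in the single-channel statistics. Theorems 3.4 and 3.5 allow several open states, under their respective conditions on the size of the model and on its gating charges. Under the conditions of Theorem 3.5, the rescaling is removed as well.

The proofs combine two kinds of information. Varying the holding potential identifies the gating variables with functions of the hidden state, and detailed balance constrains their second moments. When the variances are binomial, these functions can take only equally spaced values, which count the open gates.

These results concern exact data from a family of holding potentials. They do not show that a good fit to noisy traces from one holding potential is evidence of independence, and a quantitative version would be needed before they could be applied to noisy recordings. We also do not know whether the Boltzmann assumption can be removed from Theorem 3.5(i) if the scale factors are left free.
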